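# Heterogeneity in electric vehicle charging control games: When Nash equilibria reveal the fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a charging game for plug-in electric vehicles (PEVs) in which the price is affine in total demand and vehicles differ only in their constraints. We ask how much of this heterogeneity is visible in the equilibrium price as the non-PEV demand varies. The social optimum depends on a list of fleet statistics whose length is fixed by the horizon. We show that the Nash equilibrium, in contrast, typically retains every single vehicle. More precisely, we characterize the pairs of fleets that have the same equilibrium prices, and deduce that these prices determine the window, rate and charging level of each vehicle of the standard kind. For continuously distributed charging levels, we prove that almost surely no model with fewer than $m$ groups reproduces a game with $m$ fully flexible vehicles. We then quantify what remains visible at finite accuracy. Over $h$ time slots, the worst-case number of groups needed to reproduce the price within an absolute error $\varepsilon$ is of exact order $\min\{m,\varepsilon^{-(h-1)}\}$.

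## 1 Introduction

A fleet of PEVs can be scheduled cooperatively, or each vehicle can be left to minimize its own bill. For affine prices, Deori, Margellos and Prandini [1] showed that the resulting game has a unique Nash equilibrium, and that its price of anarchy tends to one for large random fleets. Extensions to other prices and constraints are given in [2]. It is also shown in [1] that identical vehicles can be merged in homogeneous groups, in both problems.

For the cooperative problem much more can be merged. Constraint sets of vehicles are polymatroid base polytopes, so their sum has an exact description whose size depends only on the horizon [3]. For games, the available results are approximate. Jacquot et al. [4] cluster the players of a general aggregative game. With $m$ players and clusters of diameter $\delta$, their clustering error is $O(\sqrt\delta)$ for the average demand, hence $O(m\sqrt\delta)$ for the total demand. Harks [5, Corollary 5.13] bounds by $O(mh^2\delta)$ the change in total equilibrium demand when the rank functions of a polymatroid game are perturbed by $\delta$. Both results cover wider classes of games than ours, and both bounds grow with the fleet.

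Since the equilibrium approaches the social optimum, one might expect it to forget as much about the fleet. We therefore ask: *which fleets can be told apart by their Nash equilibrium prices?* We are not aware of earlier work on this question. Our contributions are the following.

(1) We give a necessary and sufficient condition for two fleets to have the same equilibrium price for every non-PEV demand (Theorem 1). Among standard vehicles that can idle for one slot, the price determines the fleet (Theorem 2). For fully flexible vehicles with continuously distributed charging levels, it determines each constraint set, up to a shift in one fixed direction, among *all* fleets (Theorem 3). In that case the exact abstraction of [1] cannot save even one group.

(2) We determine, up to a factor independent of $m$ and $\varepsilon$, how many groups reproduce the equilibrium price within $\varepsilon$ (Theorems 4 and 5). The price is of order $m$, yet the error contains no factor $m$. For standard vehicles $O(h^5/\varepsilon^2)$ groups suffice (Proposition 1). These abstractions preserve the social optimum exactly, and the price of anarchy within $O(\varepsilon/m^2)$ (Corollary 1).

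Several of our tools are classical. The face structure and additivity of metric projections come from convex geometry [6], Lemma 1.b) is a gross substitutes property [7], and thinning a measure by Carathéodory's theorem goes back to cubature theory [8].

Section 2 introduces the two problems. Section 3 treats exact equality of prices, Section 4 treats finite accuracy, and Section 5 lists some open questions.

## 2 Electric vehicle charging control problem

### 2.1 Cooperative set-up

Let $H=\{0,\dots,h-1\}$ with $h\ge2$, and fix price coefficients $p_t>0$. Put $P=\operatorname{diag}(p_t)$, $\bar p=\max_tp_t$ and $w_t=1/p_t$. For a vector $x$ and $A\subseteq H$, write $x(A)=\sum_{t\in A}x_t$.

A *type* $\xi=(\gamma,\underline x,\overline x)$ consists of a charging level and limits $0\le\underline x\le\overline x$ such that
$$X(\xi)=\{x\in\mathbb R^H:\ x(H)=\gamma,\ \underline x\le x\le\overline x\}$$
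is nonempty. It is *rigid* if this set is a point. A *fleet* $\mu$ is a nonempty finite list of groups, with types $\xi^\ell$ and real sizes $n_\ell>0$. If the sizes are integers with sum $m$, we speak of a fleet of $m$ vehicles.

Given a non-PEV demand $x^0\ge0$, the social optimum solves
$$\mathcal P:\quad\min_{x^\ell\in X(\xi^\ell)}F(x),\qquad F(x)=\sum_tp_t\Big(x^0_t+\sum_{\ell\ge1} n_\ell x^\ell_t\Big)^2 .$$
Its value and total demand depend on $\mu$ only through $X_\mu=\sum_\ell n_\ell X(\xi^\ell)$.

For an ordering $\tau$ of $H$, the *greedy profile* $g^\tau(\xi)$ starts from $\underline x$ and fills the slots in the order $\tau$ until the level $\gamma$ is reached. It minimizes every linear function whose coefficients are nondecreasing along $\tau$. Hence $X(\xi)$ is the convex hull of its greedy profiles, and $X_\mu$ is the convex hull of the sums $\sum_\ell n_\ell g^\tau(\xi^\ell)$.

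Since $g^\tau$ maximizes $x(A)$ for each initial segment $A$ of $\tau$, the set $X_\mu$ is determined by the $2^h-1$ numbers $\sum_\ell n_\ell\max_{x\in X(\xi^\ell)}x(A)$. By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^k$ is a nonnegative combination of at most $k$ of them. Thus $2^h-1$ groups always reproduce $\mathcal P$ exactly.

### 2.2 Non-cooperative set-up

In the game, vehicle $i$ minimizes $\sum_tx^i_t\pi_t$ over $X(\xi^i)$, where $\pi=P(x^0+\sum_{j\ge1}x^j)$ is the price. Its marginal cost in slot $t$ is $\pi_t+p_tx^i_t$. Define the *responses*
$$r_\xi(\pi)=\arg\min_{x\in X(\xi)}\sum_t\big(\pi_tx_t+\tfrac12p_tx_t^2\big),\qquad D_\mu(\pi)=\sum_\ell n_\ell\,r_{\xi^\ell}(\pi).$$
By the first-order conditions, Nash equilibria are the profiles in which each vehicle plays its response to a solution of
$$\pi=P\big(x^0+D_\mu(\pi)\big).\tag{1}$$
These are also the optimality conditions of the strictly convex program
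$$\mathcal P_a:\quad\min_{x^\ell\in X(\xi^\ell)}F(x)+\sum_\ell n_\ell\sum_tp_t(x^\ell_t)^2,$$
the weighted form of the auxiliary problem of [1, Proposition 4]. Therefore (1) has a unique solution $\pi_\mu(x^0)$, also for non-integer sizes. The value of the game is $\sum_tw_t\pi_t^2$.

**Definition 1.** The distance between two fleets is
$$\Delta(\mu,\nu)=\sup_{x^0\ge0}\|\pi_\mu(x^0)-\pi_\nu(x^0)\|_\infty .$$
They are *equivalent* if $\Delta(\mu,\nu)=0$.

Up to the factors $p_t$, this is the error in total demand. It is not normalized by the number of vehicles.

### 2.3 Properties of the response

A point $x\in X(\xi)$ equals $r_\xi(\pi)$ if and only if, for all $s\ne t$,
$$x_s>\underline x_s\ \text{ and }\ x_t<\overline x_t\quad\Longrightarrow\quad\pi_s+p_sx_s\le\pi_t+p_tx_t.\tag{2}$$
Equivalently, there is a multiplier $\lambda$ such that each $x_t$ is the projection of $w_t(\lambda-\pi_t)$ on $[\underline x_t,\overline x_t]$.

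Let $\mathcal L$ be the finite set of nonzero linear forms $\pi_t-\sum_{s\in S}w_s\pi_s/w(S)$, with $t\in H$ and $\emptyset\ne S\subseteq H$. A *chamber* of a finite family of hyperplanes is a component of the complement of their union.

**Lemma 1.** *For every type $\xi$ the following hold.*

*a) The response is unchanged if the same constant is added to all prices.*

*b) If $\pi\le\pi'$ on $A$ and $\pi\ge\pi'$ on $H\setminus A$, then $r_\xi(\pi)(A)\ge r_\xi(\pi')(A)$.*

*c) There are at most $M=2h3^h$ hyperplanes, each a level set of a form in $\mathcal L$, such that $r_\xi$ is affine on the closure of every chamber.*

**Proof.** Part a) follows from (2).

For b), let $x,x'$ be the responses and $\lambda,\lambda'$ their multipliers. If $\lambda\ge\lambda'$, then $x\ge x'$ on $A$. Otherwise $x\le x'$ on $H\setminus A$, and we use $x(H)=x'(H)$.

For c), moving $\lambda$ if necessary, we may assume that $w_t(\lambda-\pi_t)\in[\underline x_t,\overline x_t]$ for $t$ in a nonempty set $S$. Every other slot is at its lower or upper limit, which gives at most $3^h$ patterns. For each pattern, $x(H)=\gamma$ yields $\lambda=\sum_{s\in S}w_s\pi_s/w(S)+\text{const}$. The pattern is thus valid on a polyhedron defined by at most $2h$ inequalities on forms in $\mathcal L$, and $r_\xi$ is affine there. These polyhedra cover $\mathbb R^H$. ∎

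**Lemma 2.** *If $\Delta(\mu,\nu)\le\varepsilon$, then for every $\pi$ there is $\pi'$ with*
$$\|\pi'-\pi\|_\infty\le\varepsilon,\qquad\|P(D_\nu(\pi')-D_\mu(\pi))\|_\infty\le\varepsilon .$$
*Two fleets are equivalent if and only if $D_\mu=D_\nu$.*

**Proof.** For large $\kappa$, the vector $x^0=P^{-1}(\pi+\kappa\mathbf 1)-D_\mu(\pi)$ is nonnegative, and $\pi_\mu(x^0)=\pi+\kappa\mathbf 1$. Take $\pi'=\pi_\nu(x^0)-\kappa\mathbf 1$ and subtract the two instances of (1). The case $\varepsilon=0$ gives necessity in the last claim, and sufficiency follows from (1). ∎

## 3 Nash equilibrium prices versus fleets

### 3.1 Equivalent fleets

For $S\subseteq H$ with $|S|\ge2$, let $V_S$ be the space of vectors $y$ supported in $S$ with $\sum_tw_ty_t=0$. Put $V=V_H$, and use the inner product $\langle y,y'\rangle=\sum_tw_ty_ty'_t$. With $a=\gamma/w(H)$, the *shape* of a type is
$$K(\xi)=a\mathbf 1-PX(\xi)=\{y\in V:\ a-p_t\overline x_t\le y_t\le a-p_t\underline x_t\ \text{ for all }t\}.$$
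Two types have the same shape exactly when their constraint sets differ by a multiple of $w$. Completing the square shows that the metric projection on $K(\xi)$ is
$$\Pi_\xi(y)=a\mathbf 1-Pr_\xi(y),\qquad y\in V.\tag{3}$$
The *coverage* of a fleet is the function $\chi_\mu=\sum_\ell n_\ell\mathbb 1_{K(\xi^\ell)}$ on $V$.

We also need to shorten the horizon. For disjoint $S,U\subseteq H$, let $\xi[S,U]$ be the type on the horizon $S$ with the same limits and with charging level $g^\tau(\xi)(S)$, where $\tau$ lists $U$ first and $S$ second. Applying this to each group defines $\mu[S,U]$.

Fix the prices on $S$, and make those on $U$ low enough and the remaining ones high enough. By (2), the response then maximizes $x(U)$ and $x(U\cup S)$, and so
$$r_\xi(\pi)|_S=r_{\xi[S,U]}(\pi|_S).\tag{4}$$

**Theorem 1.** *Two fleets $\mu,\nu$ are equivalent if and only if $D_\mu(0)=D_\nu(0)$ and*
$$\chi_{\mu[S,U]}=\chi_{\nu[S,U]}\quad\text{almost everywhere on }V_S\tag{5}$$
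*for all disjoint $S,U$ with $|S|\ge2$. It suffices to require (5) for $U=\emptyset$.*

**Proof.** *1) Walls.* Consider one shape. A point lies in the relative interior of a face with direction space $V_S$ exactly when $S$ is the set of slots in which neither limit is active. Every face of positive dimension is of this kind.

The space $V$ is tiled by the cells $F+C_F$, where $F$ is a face and $C_F$ its normal cone. Inside such a cell, the Jacobian of $\Pi_\xi$ is the orthogonal projector $Q_S$ on the direction space $V_S$ of $F$, or zero if $F$ is a vertex.

Each cell is an orthogonal product. Its facets, which we call *walls*, therefore have the form $F+C_G$ with $F$ a facet of the face $G$, and such a wall separates the cells of $F$ and $G$. Suppose that $G$ has direction space $V_T$ and that $F$ is cut out by a limit in slot $t\in T$. Then the wall has normal
$$u_{T,t}=p_te_t-\mathbf 1_T/w(T)\in V_T .$$
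This vector has support $T$ and exactly one positive entry. Hence $u_{T,t}$ and $u_{T',t'}$ are parallel only if $T=T'$ and either $t=t'$ or $|T|=2$.

Let $E^S(y)$ be the total size of the groups of $\mu$ for which $y$ projects into the relative interior of a face with direction space $V_S$, minus the same quantity for $\nu$. By (3), the Jacobian of $P(D_\nu-D_\mu)$ on $V$ is almost everywhere $\sum_SE^SQ_S$. Its trace is $\Theta=\sum_S(|S|-1)E^S$.

These functions are constant on the chambers of the hyperplanes spanned by all walls of both fleets. Between adjacent chambers separated by a hyperplane with normal $u_{T,t}$, the description of the walls gives
$$\operatorname{jump}\Theta=\operatorname{jump}E^T,\qquad\operatorname{jump}E^{T\setminus\{t\}}=-\operatorname{jump}E^T\ \text{ if }|T|\ge3,\tag{6}$$
and no other $E^S$ jumps.

*2) Necessity.* If $D_\mu=D_\nu$, then $\Theta=0$, so $E^H$ has no jumps by (6). Since $E^H=\chi_\mu-\chi_\nu$ almost everywhere and has bounded support, it vanishes. By (4), the fleets $\mu[S,U]$ and $\nu[S,U]$ also have equal responses. The same argument on the horizon $S$ gives (5).

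*3) Sufficiency.* We show that $E^S=0$ almost everywhere, by downward induction on $S$. The case $S=H$ is (5).

Suppose that $E^T=0$ for all $T\supsetneq S$. By (6), $E^S$ jumps only across hyperplanes whose normal is in $V_S$. It is thus almost everywhere constant on each chamber of this smaller family, and these chambers are invariant under translations orthogonal to $V_S$.

One such translation raises all prices outside $S$ by a large common amount, relative to those in $S$. After it, (2) and (4) show that the limits of a group are inactive exactly on $S$ if and only if $Q_Sy$ is interior to $K(\xi[S,\emptyset])$. Each chamber therefore contains an open set on which, almost everywhere,
$$E^S(y)=(\chi_{\mu[S,\emptyset]}-\chi_{\nu[S,\emptyset]})(Q_Sy)=0 .$$
This completes the induction.

The Lipschitz map $D_\mu-D_\nu$ now has zero Jacobian on $V$ and vanishes at $0$. Lemmas 1.a) and 2 conclude the proof. ∎

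**Remark 1.** Distinct fleets can be equivalent. First, constraint sets can be shifted along $w$, provided the shifts cancel. Second, take two vehicles that differ only in their range in slot $0$, namely $[0,2]$ and $[1,3]$. They are equivalent to the pair with ranges $[0,3]$ and $[1,2]$. Indeed, the response in slot $0$ is the projection of one common number on the range, and it determines the response in the other slots. This is an instance of the additivity of metric projections [6]. The next two subsections show that such ambiguities are exceptional.

### 3.2 Standard vehicles

A type is *standard* if $\underline x=0$, $\overline x=\rho\mathbf 1_J$ and $\gamma>0$, for a window $J\subseteq H$ and a rate $\rho>0$. Consider the condition
$$\rho\le\gamma\le(|J|-1)\rho.\tag{7}$$
The first inequality is a normalization, since a rate above $\gamma$ is never used. The second says that the vehicle can idle for one slot.

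**Theorem 2.** *Two equivalent fleets of standard types satisfying (7) assign the same total size to every triple $(J,\rho,\gamma)$.*

**Proof.** Call a type *unbalanced* if its total sizes in the two fleets differ. Suppose that one exists, and let $S$ be an inclusion-maximal window of an unbalanced type.

Balanced types cancel in (5) with $U=\emptyset$. Types whose window does not contain $S$ have restricted shapes of measure zero. Only unbalanced types with window $S$ remain, and their shapes are
$$\{y\in V_S:\ a-p_t\rho\le y_t\le a\ \text{ for }t\in S\},\qquad a=\gamma/w(S).$$
These shapes have nonempty interior.

Choose the one with the largest $a$ and, subject to this, the largest $\rho$. By (7), it has a feasible profile with $x_s=0$ and $x_t=\rho$ for some $s,t\in S$. The corresponding point has $y_s=a$ and $y_t=a-p_t\rho$. If the shape of another remaining type $(a',\rho')$ contained $y$, we would have $a'\ge a$, hence $a'=a$, and then $\rho'\ge\rho$, which is impossible.

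A neighbourhood of $y$ therefore meets only the chosen shape, and meets it in positive measure. This contradicts (5). ∎

### 3.3 Random heterogeneity

We now draw the types at random, as in [1], and place no restriction on the competing fleet.

**Assumption 1.** Let $h\ge3$, and let $\xi^1,\xi^2,\dots$ be i.i.d. types. They are fully flexible, that is, $\underline x_t<\overline x_t$ for all $t$. The conditional distribution of $\gamma$ given the limits has no atoms.

**Theorem 3.** *Under Assumption 1, the following holds almost surely for every $m$. Let $\mu$ consist of the vehicles $\xi^1,\dots,\xi^m$, and let $\nu$ be any fleet equivalent to $\mu$. Then the shapes $K^i=K(\xi^i)$ are distinct, every non-rigid group of $\nu$ has one of these shapes, and the groups of shape $K^i$ have total size one. In particular, $\nu$ has at least $m$ groups.*

**Proof.** *1) General position.* Almost surely $\underline x^i(H)<\gamma^i<\overline x^i(H)$, so each $K^i$ is full-dimensional in $V$. We claim that, almost surely:

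- (G1) no hyperplane contains facets of two of the $K^i$;
- (G2) no three distinct facet hyperplanes of the $K^i$ share a flat of codimension two.

Facet hyperplanes have the form $y_t=\gamma^i/w(H)-p_t\beta$, where $\beta$ is a limit of vehicle $i$. Since $h\ge3$, those of different slots are not parallel. A failure of (G1) thus forces some $\gamma^i-\gamma^j$ to take one of finitely many values determined by the limits.

A failure of (G2) involves three different slots whose coordinates are linearly dependent on $V$. This forces $h=3$ and an equation $\sum_tw_t(\gamma^{i_t}/w(H)-p_t\beta_t)=0$.

In both cases the charging levels satisfy one of countably many nontrivial affine equations. Given the limits they are independent and atomless, so this has probability zero. By (G1), the $K^i$ are distinct.

*2) The fleet $\nu$ has no additional facets.* Let $B$ be a half-space $\{y_t\le b\}$ or $\{y_t\ge b\}$ of $V$, and let $B'$ be the opposite one. For $y\in\partial B$, let $\phi^B_\mu(y)$ be the total size of the full-dimensional shapes of $\mu$ that lie in $B$ and have a facet in $\partial B$ containing $y$. Define $\phi^B_\nu$ likewise.

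Comparing the jumps of $\chi_\mu=\chi_\nu$ across $\partial B$ gives
$$\phi^B_\nu-\phi^{B'}_\nu=\phi^B_\mu-\phi^{B'}_\mu\quad\text{almost everywhere on }\partial B .$$
By (G1), one of the two terms on the right vanishes identically. Hence $\phi^B_\nu\ge\phi^B_\mu$ almost everywhere, for every $B$.

Now take $S=H\setminus\{t\}$. The shape of $\xi[S,\emptyset]$ is a translate of the face of $K(\xi)$ on which $y_t$ is maximal. Integrating (5), we see that these faces have the same total weighted $(h-2)$-dimensional volume in both fleets.

For $\mu$ this total equals $\sum_B\int\phi^B_\mu$, summed over the half-spaces $\{y_t\le b\}$. For $\nu$ it is at least $\sum_B\int\phi^B_\nu$. Therefore $\phi^B_\nu=\phi^B_\mu$ almost everywhere. The choice $U=\{t\}$ treats the half-spaces $\{y_t\ge b\}$.

It follows that each facet of a full-dimensional shape of $\nu$ lies in a facet of exactly one $K^i$, with the same outer normal. Call this $i$ the *owner* of the facet.

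*3) Adjacent facets have the same owner.* Let $K$ be a full-dimensional shape of $\nu$. Suppose that two adjacent facets, with half-spaces $B_1,B_2$, have different owners. By (G2), their common face contains a point $y$ lying on no other facet hyperplane of any $K^i$.

By Step 2, near $y$ every full-dimensional shape of either fleet coincides with $\emptyset$, $V$, $B_1$, $B_2$ or $B_1\cap B_2$. Take the alternating sum of the values of the coverage on the four sectors around $y$. It equals the total size of the shapes of the last kind. This is zero for $\mu$, because the owners differ. It is positive for $\nu$, because of $K$. We have contradicted $\chi_\mu=\chi_\nu$.

*4) Conclusion.* The facet adjacency graph of $K$ is connected, so $\partial K\subseteq\partial K^i$ for a single $i$. Then $K\subseteq K^i$. The interior of $K^i$ is connected, meets the interior of $K$ and avoids $\partial K$, so $K=K^i$. The equality $\phi^B_\nu=\phi^B_\mu$ shows that the groups of this shape have total size one.

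By (3) and $D_\mu=D_\nu$, the weighted sum of the projections of the remaining groups of $\nu$ is constant. Each projection satisfies $\langle\Pi y-\Pi y',y-y'\rangle\ge\|\Pi y-\Pi y'\|^2$, so each is constant. These groups are therefore rigid. ∎

Assumption 1 covers the first numerical study of [1], where $h=12$, the limits are $0$ and $1$, and $\gamma$ is uniform on $[0,12]$. There, averaging the vehicles with the same value of $\lceil\gamma\rceil$ preserves all sums of greedy profiles. Twelve groups thus reproduce the social optimum exactly, whereas the game needs all $m$.

The restriction $h\ge3$ is needed to identify the shapes. For $h=2$ they are intervals, and overlapping intervals can exchange endpoints as in Remark 1.

## 4 Effect of finite accuracy

We say that a fleet is *$R$-bounded* if $p_t\overline x_t\le R$ for all its types and all slots. Throughout this section, $0<\varepsilon\le R$.

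### 4.1 Abstraction in weighted groups

The following lemma reduces a large price error to a statement about one set of slots.

**Lemma 3.** *Let $\mu,\nu$ have the same total charging level. Put $\pi=\pi_\mu(x^0)$, $\pi'=\pi_\nu(x^0)$ and $\delta=\pi'-\pi$. If $\|\delta\|_\infty>2(h-1)\eta$ with $\eta>0$, then there is a nonempty $A\subsetneq H$ such that*
$$\delta_s-\delta_t>2\eta\quad(s\in A,\ t\notin A),\qquad D_\nu(\pi')(A)>D_\mu(\pi)(A).$$

**Proof.** By (1), $w_t\delta_t=D_\nu(\pi')_t-D_\mu(\pi)_t$, so $\sum_tw_t\delta_t=0$. Hence $\max\delta-\min\delta\ge\|\delta\|_\infty$, and two consecutive sorted entries of $\delta$ differ by more than $2\eta$. Let $A$ be the set of slots above this gap. Either $\delta>0$ on all of $A$, or $\delta<0$ on all of its complement. In both cases $\sum_{t\in A}w_t\delta_t>0$. ∎

**Theorem 4.** *For every $R$-bounded fleet $\mu$ there is a fleet $\nu$, using only types of $\mu$, with at most*
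$$h\cdot h!\,(2hR/\varepsilon)^{h-1}$$
*groups, such that $X_\nu=X_\mu$ and $\Delta(\mu,\nu)\le\varepsilon$.*

**Proof.** Let $k=\lceil2(h-1)R/\varepsilon\rceil$ and $\eta=R/k$. Let $Z$ be the set of points of $\eta\mathbb Z^H$ whose smallest entry is zero and whose consecutive sorted entries differ by at most $R$. Then
$$|Z|\le h!(k+1)^{h-1}\le h!(2hR/\varepsilon)^{h-1}.$$
Apply Carathéodory's theorem to the vectors $(r_{\xi^\ell}(z))_{z\in Z}$. This gives a fleet $\nu$ with at most $h|Z|$ groups and $D_\nu=D_\mu$ on $Z$.

Under the premise of (2), we have $-R\le p_tx_t-p_sx_s<R$. The conclusion of (2) therefore fails whenever $\pi_s-\pi_t\ge R$, and holds whenever $\pi_s-\pi_t\le-R$. This has two consequences. First, if all gaps between sorted prices equal $R$, the responses are greedy profiles, so $X_\nu=X_\mu$. Second, shrinking a larger gap to $R$ changes no response. By Lemma 1.a), $D_\nu=D_\mu$ on the whole lattice $\eta\mathbb Z^H$.

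Suppose that the equilibrium prices $\pi,\pi'$ differ by more than $\varepsilon\ge2(h-1)\eta$ for some $x^0$, and take $A$ from Lemma 3. For a suitable constant $\kappa$, the vector $\pi''=\pi'-\kappa\mathbf 1$ satisfies $\pi''_s>\pi_s+\eta$ on $A$ and $\pi''_t<\pi_t-\eta$ off $A$. Some lattice point $z$ then has $\pi\le z\le\pi''$ on $A$ and $\pi\ge z\ge\pi''$ off $A$. By Lemma 1,
$$D_\mu(\pi)(A)\ge D_\mu(z)(A)=D_\nu(z)(A)\ge D_\nu(\pi')(A),$$
which contradicts Lemma 3. ∎

Between lattice points the two responses may differ by an amount proportional to $m$. Monotonicity converts this into a price shift of a few lattice steps, and this is why $m$ disappears from the bound.

### 4.2 Optimality of the abstraction

**Theorem 5.** *There is $\alpha>0$, depending only on $h$ and $p$, with the following property. For all $m$, $R$ and $\varepsilon$, there is an $R$-bounded fleet $\mu$ of $m$ vehicles, with zero lower limits, such that every fleet $\nu$ with $\Delta(\mu,\nu)\le\varepsilon$ has at least*
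$$\alpha\min\{m,(R/\varepsilon)^{h-1}\}$$
*groups. The types and sizes in $\nu$ are unrestricted.*

**Proof.** Scaling all types and demands scales the prices, so we may take $\varepsilon=1$. Put $d=h-1$ and consider prices $(0,z)$ with $z\in\mathbb R^d$. We regard the elements of $\mathcal L$ as forms in $z$, and set $G_\mu(z)=p_0D_\mu(0,z)_0$. Inequalities between vectors are componentwise.

*1) A finite difference.* Choose nonzero $v_1,\dots,v_I\in\mathbb R^d$, including the unit vectors, such that every subset of $\mathcal L$ of rank less than $d$ vanishes on some $v_j$. Choose a vector $\theta>0$ with $\theta\cdot v_j\ne0$ for all $j$, and change signs so that $\theta\cdot v_j>0$.

For a generic $b<0$ close to zero, consider the points
$$b_k=b+\sum_jk_jv_j,\qquad k\in\{0,1,2\}^I .$$
They have no zero coordinate, and $\theta\cdot b_k>0$ for $k\ne0$. Thus $b_k<0$ only for $k=0$. Scale $b$ and all $v_j$ by a common factor, and choose $L$, so that every coordinate of every $b_k$ has modulus in $[3,L/2]$. For $c\in L\mathbb Z^d$, define
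$$T_c\varphi=\sum_k\prod_j(-1)^{k_j}\binom2{k_j}\,\varphi(c+b_k).$$
This is a product of second differences along the $v_j$, and the moduli of its coefficients sum to $4^I$. It vanishes if, for some $j$, the function $\varphi$ is affine on all segments of direction $v_j$ in the cube $B_c=c+[-L/2,L/2]^d$.

By construction $T_c\mathbb 1_{\{z<c\}}=1$. For any other lattice point $c'$, the function $\mathbb 1_{\{z<c'\}}$ is independent of one coordinate on $B_c$, so $T_c\mathbb 1_{\{z<c'\}}=0$.

*2) The fleet.* Fix an integer $n^\star>4^I\bar p/p_0$. If $m<n^\star$ or $R<2$, the claim holds for small $\alpha$, since a fleet has at least one group. Otherwise, choose $Y\subseteq L\mathbb Z^d\cap[0,R/2]^d$ as large as possible subject to $|Y|\le m/n^\star$. Then
$$|Y|\ge\min\{m/(2n^\star),\ (R/2L)^d\}.$$
For each $c\in Y$, with $c_0=0$, take a group of type
$$\underline x=0,\qquad p_t\overline x_t=R-c_t,\qquad\gamma=\overline x(H)-1/\bar p .$$
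Give these groups integer sizes $n_c\ge n^\star$ with sum $m$.

The feasible profiles of this type are $\overline x-q$ with $q\ge0$ and $q(H)=1/\bar p$. If the response has $q_t>0$, then (2) gives $z_s-c_s<z_t-c_t+1$ for all $s\ne t$, where $z_0=0$. Hence, provided $|z_t-c_t|\ge1$ for all $t\ge1$, we have $q_0=1/\bar p$ if $z<c$, and $q_0=0$ otherwise. It follows that
$$G_\mu(z)=\text{const}-\frac{p_0}{\bar p}\sum_{c\in Y}n_c\mathbb 1_{\{z<c\}}\tag{8}$$
whenever every coordinate of $z$ is at distance at least $1$ from $L\mathbb Z$.

Let $\Delta(\mu,\nu)\le1$. By Lemma 2, with the fleets exchanged, for every $z$ there is $z'$ with $\|z'-z\|_\infty\le2$ and $|G_\nu(z)-G_\mu(z')|\le1$. If $z=c+b_k$, then $G_\mu(z')=G_\mu(z)$ by (8). Therefore, for every $c\in Y$,
$$|T_cG_\nu|\ge|T_cG_\mu|-4^I\ge n^\star p_0/\bar p-4^I>0 .$$

*3) Counting.* For each $c\in Y$, some type $\xi$ of $\nu$ thus has $T_c[r_\xi(0,\cdot)_0]\ne0$. Consider the hyperplanes of Lemma 1.c) for $\xi$ that meet $B_c$. If their forms had rank less than $d$, they would all be parallel to some $v_j$. Each segment of direction $v_j$ in $B_c$ would then lie in the closure of a chamber, and the finite difference would vanish.

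So $d$ of these hyperplanes have independent forms. Since $\mathcal L$ is finite, their intersection point lies within a distance $L'$ of $c$ in the maximum norm, where $L'$ depends only on $h$ and $p$. A type has at most $M^d$ such intersection points, and each is within $L'$ of at most $(1+2L'/L)^d$ lattice points. Hence $\nu$ has at least $|Y|\,M^{-d}(1+2L'/L)^{-d}$ groups. ∎

A fleet also represents itself. Theorems 4 and 5 therefore show that the worst-case number of groups is of exact order $\min\{m,(R/\varepsilon)^{h-1}\}$. The exponent is the dimension of prices modulo constants, although a type has $2h+1$ parameters.

### 4.3 Standard vehicles and the price of anarchy

For standard vehicles the dependence on the horizon becomes polynomial, and the group sizes can be kept integer. The proof uses the vertex-based disaggregation of [3].

**Proposition 1.** *Let $\mu$ consist of $m$ standard vehicles whose windows are intervals and whose rates are at most $R/\bar p$. There is a fleet $\nu$ of $m$ such vehicles, in at most*
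$$\binom{h+2}{3}\Big\lceil\frac{2(h-1)R}{\varepsilon}\Big\rceil^2$$
*groups, with $X_\nu=X_\mu$ and $\Delta(\mu,\nu)\le\varepsilon$.*

**Proof.** Let $\eta=\varepsilon/(2(h-1))$. Write each charging level as $\gamma=(k-1)\rho+q$, with $1\le k\le|J|$ and $0<q\le\rho$. There are $\binom{h+2}3$ possible pairs $(J,k)$.

Cluster the vehicles that share $(J,k)$ and whose points $(\bar p\rho,\bar pq)\in(0,R]^2$ lie in the same grid square of side $\eta$. Replace each type $\xi^i$ by the mean $\hat\xi^i$ of its cluster.

A greedy profile equals $\rho$ in the first $k-1$ slots of $J$ in the given ordering, $q$ in the next, and zero elsewhere. It is thus linear in $(\rho,q)$ within a cluster. This gives $X_\nu=X_\mu$, and also $\|P(g^\tau(\xi^i)-g^\tau(\hat\xi^i))\|_\infty\le\eta$.

Suppose that the equilibrium prices $\pi,\pi'$ differ by more than $\varepsilon$, and take $A$ from Lemma 3. Let $x^i=r_{\xi^i}(\pi)$ and $\hat x^i=r_{\hat\xi^i}(\pi')$. For each cluster, write its common response $\hat x^i$ as a convex combination of greedy profiles of the mean type. Let $y^i\in X(\xi^i)$ be the same combination of the greedy profiles of $\xi^i$. Then $\hat x^i$ is the mean of the $y^j$ over the cluster, and $\|P(y^i-\hat x^i)\|_\infty\le\eta$.

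By Lemma 3, $y^i(A)>x^i(A)$ for some $i$. Choose $s\in A$ and $t\notin A$ with $y^i_s>x^i_s$ and $y^i_t<x^i_t$. Then $x^i$ is above its lower limit in slot $t$ and below its upper limit in slot $s$. By averaging over the cluster, $\hat x^i$ is above its lower limit in slot $s$ and below its upper limit in slot $t$. Adding the two instances of (2) gives
$$\delta_s-\delta_t\le p_t(\hat x^i_t-x^i_t)+p_s(x^i_s-\hat x^i_s)<p_t(\hat x^i_t-y^i_t)+p_s(y^i_s-\hat x^i_s)\le2\eta,$$
which contradicts the choice of $A$. ∎

Both abstractions also preserve the price of anarchy, that is, the ratio of the value of the game to the optimal value of $\mathcal P$.

**Corollary 1.** *Let $\mu,\nu$ be $R$-bounded, with $X_\mu=X_\nu$, $\Delta(\mu,\nu)\le\varepsilon$ and total charging level $\Gamma>0$. For every $x^0\ge0$, the values of the two games differ by at most $3hRw(H)\varepsilon$, and their prices of anarchy differ by at most $3hRw(H)^2\varepsilon/\Gamma^2$.*

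**Proof.** Use the notation of Lemma 3. Sort $\pi$ and cut $H$ into blocks at every gap of at least $3R$. Across a cut, the entries of $\pi'$ differ by at least $R$, in the same order.

By (2), every response in either equilibrium then maximizes $x(A)$, where $A$ is the set of slots below the cut. Since $X_\mu=X_\nu$, we obtain $\sum_{t\in A}w_t\delta_t=0$. The same identity follows for each block $B$.

On $B$, the entries of $\pi$ are within $3(h-1)R/2$ of a constant $\kappa_B$. The difference of the values is therefore
$$\sum_B\sum_{t\in B}w_t\delta_t\big(2(\pi_t-\kappa_B)+\delta_t\big),$$
which has modulus at most $3hRw(H)\varepsilon$. The common social optimum is at least $\Gamma^2/w(H)$, by the Cauchy–Schwarz inequality. ∎

When $\Gamma$ grows linearly with $m$, the value of the game is of order at least $m^2$. A number of groups independent of $m$ nevertheless reproduces it within $O(\varepsilon)$.

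## 5 Concluding remarks

We showed that the Nash equilibrium and the social optimum of the charging game, although asymptotically equal in relative value, carry very different information about the fleet. The optimum depends on at most $2^h-1$ numbers. The equilibrium depends on the coverage functions of Theorem 1, and under the hypotheses of Theorems 2 and 3 these identify the individual vehicles. At accuracy $\varepsilon$, the order of $\min\{m,(R/\varepsilon)^{h-1}\}$ groups is sufficient and, in the worst case, necessary.

Our identification results use exact prices for all non-PEV demands. They do not say how many noisy observations are needed to recover one vehicle, which is the relevant question for privacy. We also leave open whether Theorem 4 holds with integer group sizes, and whether the exponent $2$ in Proposition 1 is optimal.
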